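# Sparse Parameter Forgery from Aggregated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse linear model can be recovered from group means when the groups are fixed in advance. Often, however, the groups are formed or masked by a curator who has already seen the data. We determine which false parameters such a curator can make the aggregates support without altering any record. Apart from the grand mean, the release must be indistinguishable in total variation from an honest one. For large groups, Gaussian noise and arbitrary features of finite variance, the forgeable parameters form, up to its boundary, an explicit polyhedron. For Gaussian records in supposedly random groups of any size $n$, a parameter is forgeable exactly when its distance $t$ from the truth, in noise units, is less than $\sqrt n-1/\sqrt n$. Below this threshold, the best audit of the entire release, grand mean included, has limiting advantage $\frac2\pi\arctan(t/2)$. This is the advantage given by a single unaggregated record. The results hold in every dimension and extend to targets published as histograms.

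## 1. Introduction

Hospitals, statistical agencies and online platforms protect individuals by publishing averages over groups. Bhowmik, Ghosh and Koyejo [2016] showed that such averages can suffice to learn an individual-level model. If the matrix of group means has the restricted isometry property, then $\ell_1$ minimisation recovers a sparse regression parameter, with an error that vanishes as the groups grow.

Their analysis treats the grouping as fixed, and notes that the learner does not control it. Usually someone else does. A curator may be asked to place records in random bags, or to swap a few records between areas for confidentiality [Dalenius & Reiss 1982]. The curator sees the targets, and the learner cannot watch the randomisation.

It is well known that regrouping can change a regression [Openshaw & Taylor 1979]. One might still expect the manipulation to show, through unbalanced features, a badly conditioned mean matrix or implausible residuals. This leads to our question: "Which false parameters can be planted in aggregated data by grouping alone, so that no test notices?"

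Our contributions are as follows:

1. For heterogeneous groups that are masked by moving records between them, we characterise the forgeable parameters as the groups grow. The $\ell_1$ estimator can be steered to a false sparse parameter while the mean matrix keeps exactly its honest distribution.
2. For random groups of Gaussian records, we find the exact threshold for every group size, including pairs, and the limiting value of the best audit.
3. We extend the threshold to any release in which each column is published either in full or through group means. This includes histogram aggregated targets.

## 2. Parameter Recovery from Honest Groups

There are $N=nk$ independent records $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$ with

$$y_i=\mathbf x_i^\top\boldsymbol\beta_0+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\rho^2),\tag{1}$$

where $\rho>0$ and the noise is independent of the features $\mathbf X=(\mathbf x_i)_i$. A *grouping* $\Pi$ divides the records into $k\ge2$ labelled groups of size $n\ge2$. The matrix $\widehat{\mathbf M}$ and the vector $\hat{\mathbf v}$ hold the group means of the features and of the target.

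### 2.1. Estimation using Compressed Sensing

The isometry constant $\delta_s$ of a matrix $\mathbf A$ is the least number such that $\big|\|\mathbf A\mathbf c\|_2^2-\|\mathbf c\|_2^2\big|\le\delta_s\|\mathbf c\|_2^2$ for all $s$-sparse $\mathbf c$. Bhowmik et al. estimate the parameter by solving

$$\min_{\boldsymbol\beta}\|\boldsymbol\beta\|_1\quad\text{s.t.}\quad\|\widehat{\mathbf M}\boldsymbol\beta-\hat{\mathbf v}\|_2\le\xi.\tag{2}$$

**Theorem 2.1** (Approximate Recovery [Candès 2008]). *Suppose $\widehat{\mathbf M}$ has $\delta_{2s}<\sqrt2-1$ and an $s$-sparse $\boldsymbol\beta$ is feasible for (2). Then every solution is within $\ell_2$ distance $C\xi$ of $\boldsymbol\beta$, where $C$ is an increasing function of $\delta_{2s}$.*

With honest groups the noise averages out, so $\boldsymbol\beta_0$ is feasible for small $\xi$.

### 2.2. Curated Groups and Audits

An *honest protocol* draws $\Pi$ independently of the records. A curator instead uses a *rule*, which may depend on all the records and on private randomness. The curator knows the data distribution and wants to promote a parameter $\boldsymbol\beta_1=\boldsymbol\beta_0+\boldsymbol\theta$.

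We give the auditor much more than (2) uses. The *release* $T=(\Pi,\mathbf X,\hat{\mathbf v})$ contains the grouping, every individual feature vector and the target means. The *centred release* $T^\circ$ subtracts the grand mean $\bar y$ from each entry of $\hat{\mathbf v}$. It is all that is used by an analysis that is invariant to shifting the target, as when an intercept is fitted.

**Definition 2.1.** *The advantage $\mathrm{Adv}$ against a rule is the total variation distance between two laws of $T$: that produced by the rule under $\boldsymbol\beta_0$, and that produced by the honest protocol under $\boldsymbol\beta_1$. Define $\mathrm{Adv}^\circ$ likewise from $T^\circ$. We call $\boldsymbol\beta_1$ forgeable if some rules give $(\mathbf X,\Pi)$ exactly its honest law and have $\mathrm{Adv}^\circ\to0$ as $N\to\infty$.*

The advantage is the most by which the power of any test can exceed its level, even if the test knows $\boldsymbol\beta_0$ and the rule.

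## 3. Parameter Forgery from Curated Groups

We begin with large heterogeneous groups, then treat random groups of any size, and finally histograms. All proofs are in the supplement.

### 3.1. Masked Groups

Suppose the records come from $q$ sources, such as hospitals. Features in source $c$ are i.i.d. from an arbitrary law with mean $\mathbf m_c$ and finite second moments.

A public nonnegative $q\times k$ matrix $W$, with column sums 1 and row sums $\omega_c>0$, requires that $nW_{cj}$ records go from source $c$ to group $j$. We take $W$ rational and let $n$ run through values that make these counts integers. The honest protocol is uniform over groupings with these counts, and the curator must respect the counts too.

The true mean matrix $\mathbf M$ has rows $\boldsymbol\mu_j=\sum_cW_{cj}\mathbf m_c$, with average $\bar{\boldsymbol\mu}$. Fixed groups correspond to $W=I$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal I=\varphi\circ\Phi^{-1}$, with $\mathcal I(0)=\mathcal I(1)=0$. For $J\subseteq[k]$ put

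$$b(J)=\sum_{j\in J}\frac{(\boldsymbol\mu_j-\bar{\boldsymbol\mu})^\top\boldsymbol\theta}{\rho},\qquad F(J)=\sum_c\omega_c\,\mathcal I\Big(\frac{1}{\omega_c}\sum_{j\in J}W_{cj}\Big).$$

**Key observation:** Suppose the curator permutes records with similar features, looking only at their noise terms. The joint law of the features and the grouping does not change, but the target means do.

**Theorem 3.1** (Main Result 1). *Let $n\to\infty$ with everything else fixed.*

*(a) If $|b(J)|<F(J)$ for every nonempty proper $J\subset[k]$, then $\boldsymbol\beta_1$ is forgeable.*

*(b) If $|b(J)|>F(J)$ for some $J$, then $\mathrm{Adv}^\circ\to1$ for every sequence of rules.*

Here $b(J)$ measures the noise that must be steered into the groups $J$, and $F(J)$ is the most that the permitted moves can deliver.

To see the effect on (2), suppose that $\bar{\boldsymbol\mu}=0$, that $\mathbf M$ has $\delta_{2s}<\sqrt2-1$, and that $\boldsymbol\beta_1$ is $s$-sparse and satisfies (a). Under the forging rule, $\widehat{\mathbf M}\to\mathbf M$ in probability. The centred part of $\hat{\mathbf v}-\widehat{\mathbf M}\boldsymbol\beta_1$ tends to zero because it does so for honest data under $\boldsymbol\beta_1$. Its mean $\bar\epsilon-\bar{\mathbf x}^\top\boldsymbol\theta$ also tends to zero. So for every fixed $\xi>0$, with probability tending to one, Theorem 2.1 places the estimate within $C\xi$ of the false parameter.

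### 3.2. Random Groups

Now let the features be i.i.d. $\mathcal N(0,\Omega)$ with $\Omega\succ0$, and let the honest protocol be a uniformly random grouping. Put

$$t=\sqrt{\boldsymbol\theta^\top\Omega\,\boldsymbol\theta}\,/\rho,\qquad t_n=\sqrt n-1/\sqrt n .$$

Small groups make the curator's task harder. Every record must be used, including the most extreme ones, and the auditor can pool small defects over many groups.

**Theorem 3.2** (Main Result 2). *There are $C,c>0$, depending only on $t$, such that the following hold for all $d$ and all $n,k\ge2$.*

*(a) If $t<t_n$, there is a rule whose grouping is uniform and independent of $\mathbf X$, with*

$$\mathrm{Adv}^\circ\le CN^{-c},\qquad 0\le\mathrm{Adv}-\tfrac2\pi\arctan\tfrac t2\le CN^{-c}.$$

*The lower bound on $\mathrm{Adv}$ holds for every rule.*

*(b) If $t>t_n$, every rule has $\mathrm{Adv}^\circ\ge1-Ce^{-cN}$.*

*(c) If $t=t_n$, every sequence of rules has $\liminf_{k\to\infty}\mathrm{Adv}^\circ>0$.*

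The quantity $\frac2\pi\arctan\frac t2$ is the total variation distance between one record under $\boldsymbol\beta_0$ and one under $\boldsymbol\beta_1$. Below the threshold, an arbitrarily large release therefore separates the two explanations only as well as one record would. The threshold increases with $n$, so larger groups give the curator more room.

### 3.3. Extension to Histogram Aggregation

Theorem 3.2 is a case of a statement that does not distinguish features from targets. Write a record as $z=(a,u)$, where the columns $a$ are published individually and the columns $u$ through group means. Thus $T=(\Pi,(a_i)_i,(\bar u_j)_j)$, and $T^\circ$ replaces $\bar u_j$ by $\bar u_j-\bar u$.

The records are i.i.d. $\mathcal N(0,\Sigma_0)$. The curator imitates uniformly grouped $\mathcal N(0,\Sigma_1)$ records. Both matrices are positive definite, and they have the same $a$-block.

**Theorem 3.3** (Main Result 3). *Let $\lambda$ be the largest eigenvalue of $\Sigma_0^{-1}\Sigma_1$. Conclusions (a), (b) and (c) of Theorem 3.2 hold when $\lambda<n$, $\lambda>n$ and $\lambda=n$ respectively. Here $(a_i)_i$ replaces $\mathbf X$, and $\mathrm{TV}(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1))$ replaces $\frac2\pi\arctan\frac t2$. The constants depend only on the rank of $\Sigma_1-\Sigma_0$ and the extreme eigenvalues of $\Sigma_0^{-1}\Sigma_1$.*

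In short, $\Sigma_1$ can be forged exactly when $\Sigma_1\prec n\Sigma_0$.

For histograms, take $a=y$ and $u=\mathbf x$. If $\boldsymbol\beta_1^\top\Omega\boldsymbol\beta_1=\boldsymbol\beta_0^\top\Omega\boldsymbol\beta_0$, the threshold is still $t_n$ when every target value in every group accompanies the feature means. No histogram, however fine, helps the auditor against such a parameter.

## Related Work

The dependence of aggregate statistics on the grouping is the modifiable areal unit problem [Openshaw & Taylor 1979]. The closest result we know is due to Huang [2026]. For a nondegenerate atomless population, three or more zones can produce any correlation, and only functions of the overall mean are invariant to zoning. Schmid et al. [2007] study the bias caused by grouping on the response, and Ballesteros et al. [2025] study the effect of honest swapping. These works concern the values of particular statistics. We reproduce the whole sampling law of a release from a finite sample, and it is this requirement that gives the threshold $t_n$.

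Fukuchi et al. [2020] introduced stealthily biased subsampling and bounded its detectability by the Kolmogorov–Smirnov test; see also Lafargue et al. [2025]. Babaei et al. [2021] showed empirically that adversarial treatment assignments can pass balance checks. Our curator may discard nothing, our guarantees cover all tests, and we give matching converses.

Two ingredients have population-level precedents. The polyhedron in Theorem 3.1 comes from the stacking construction of Cross and Manski [2002] and the greedy description of base polytopes [Edmonds 1970]. Couplings with given marginals and a prescribed sum are studied under the name of mixability [Wang 2015]. A coupling alone does not prove Theorem 3.3, because dependent tuples generally leave a trace even after they are shuffled [Bai & Hsing 2005]. Lemma B.2 is what removes that trace.

We also borrow Gaussian splitting [Leiner et al. 2021], the smoothing of lattice Gaussians [Micciancio & Regev 2007] and the second moment bound for mixtures [Ingster & Suslina 2003].

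## 4. Examples

The values below are computed from the theorems.

### 4.1. Record Swapping

Pool a fraction $\alpha$ of each group and redistribute it evenly, so that $W=(1-\alpha)I+\frac\alpha k\mathbf 1\mathbf 1^\top$. With $x=|J|/k$, the symmetry and concavity of $\mathcal I$ give

$$F(J)=kx\,\mathcal I(\alpha(1-x))+k(1-x)\,\mathcal I(\alpha x)\ge2kx(1-x)\,\mathcal I(\alpha)\ge\min(|J|,k-|J|)\,\mathcal I(\alpha).$$

If $\bar{\boldsymbol\mu}=0$, every shift with $\|\mathbf M\boldsymbol\theta\|_\infty<\rho\,\mathcal I(\alpha)$ is therefore forgeable. Take $k=400$, entries of $\mathbf M$ bounded by $1/\sqrt k$, and $\alpha=0.05$, so that $\mathcal I(\alpha)\approx0.103$. Then every shift with $\|\boldsymbol\theta\|_1\le2\rho$ is forgeable.

### 4.2. Changing the Support or the Sign

Take random groups with $\Omega=I$, $\rho=1$ and $\boldsymbol\beta_0=\mathbf e_1$.

| False parameter | $t$ | Forgeable exactly when | Limiting value of the best audit |
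|---|---|---|---|
| $\mathbf e_2$ (wrong feature) | $\sqrt2$ | $n\ge4$ | $0.392$ |
| $-\mathbf e_1$ (wrong sign) | $2$ | $n\ge6$ | $0.5$ |

Under these forgeries $\sqrt{n/k}\,\widehat{\mathbf M}$ is exactly a Gaussian ensemble, the standard example of a restricted isometry. Both parameters preserve the variance of $y$, so the table also applies to histogram releases.

## 5. Discussion

### 5.1. Extensions

The rule in Theorem 3.3 uses only centred records, so it also applies when the means are nonzero. Suppose several Gaussian regions are fixed in advance and the curator forms groups inside each. Below the threshold, the rule can be applied separately in each region. The best audit then gains only $\sum_cO(N_c^{-c'})$ over an audit of the regional means, where $N_c$ is the size of region $c$ and $c'>0$. Subdividing a trusted region thus adds essentially no protection against these parameters.

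Noise is essential to forgery. Without it, $\widehat{\mathbf M}\boldsymbol\beta_0=\hat{\mathbf v}$ for every grouping, and exact recovery needs only the isometry property of the published matrix.

### 5.2. Higher Order Moments

Publishing higher moments of the features does not help, since Theorems 3.1 and 3.2 already reveal $\mathbf X$. Higher moments of the target are covered by Section 3.3, when its variance is preserved. Cross moments do help, because their total $\sum_i\mathbf x_iy_i$ does not depend on the grouping. Our results do not cover releases that contain second moments of both features and target but no cross moments.

## 6. Conclusion and Future Work

Recovery from noisy aggregates relies on the grouping being unrelated to the noise. We have found the range of parameters over which the centred release cannot verify this assumption. Within that range, assurance must come from elsewhere, for example from committing to the groups before the targets are seen. Non-Gaussian noise, geographic constraints on the groups and the boundary case of Theorem 3.1 remain open.

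# Supplement

## A. Proof of Theorem 3.1

Put $f_i=\mathbf x_i^\top\boldsymbol\theta/\rho$ and $r_i=(y_i-\mathbf x_i^\top\boldsymbol\beta_0)/\rho$, and let $R_j$ be the sum of the $r_i$ in group $j$. Given $(\mathbf X,\Pi)$, the centred release is equivalent to $(R_j-\bar R)_j$. Under $\boldsymbol\beta_0$ the $r_i$ are i.i.d. standard normal and independent of $\mathbf X$. Under $\boldsymbol\beta_1$ the same is true of $r_i-f_i$.

By the law of large numbers, the largest $(x+o(1))m$ of $m$ independent standard normals have sum

$$m\,(\mathcal I(x)+o_P(1)).\tag{3}$$

**Part (b).** Since $F(J^c)=F(J)$ and $b(J^c)=-b(J)$, we may assume $b(J)>F(J)$. The statistic $\frac1n\sum_{j\in J}(R_j-\bar R)$ tends to $b(J)$ for honest data under $\boldsymbol\beta_1$. Under $\boldsymbol\beta_0$ it is maximised by sending the largest residuals of every source to $J$. By (3), it is then at most $F(J)+o_P(1)$ for all permitted groupings simultaneously.

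**Part (a).** Choose $\gamma\in(0,1)$ with $|b(J)|<\sqrt{1-\gamma^2}\,F(J)$ for all nonempty proper $J$, and fix $\eta>0$.

*Splitting the noise.* The curator draws independent standard normals $r_i'$ and sets

$$e_i=(1-\gamma^2)r_i+\gamma\sqrt{1-\gamma^2}\,r_i'.$$

Then $r_i=e_i+\gamma g_i$, where $e_i\sim\mathcal N(0,1-\gamma^2)$ and $g_i\sim\mathcal N(0,1)$ are independent. The rule will not use the $g_i$.

*Cells and targets.* Within each source, let $\psi_i$ be the conditional expectation of $f_i$ given a finite partition of its range, fine enough that $E(f_i-\psi_i)^2\le\eta^2$. A *cell* consists of the records that share a source and a value of $\psi$. The number $L$ of cells does not depend on $n$.

Draw an honest grouping $\Pi_0$, and let $n_{Cj}$ be the number of records it sends from cell $C$ to group $j$. Draw independent standard normals $\zeta_j$ and set

$$Z_j=\sum_Cn_{Cj}\psi_C+\sqrt{n(1-\gamma^2)}\,\zeta_j,\qquad Z_j^*=Z_j-\bar Z+\frac1k\sum_ie_i .$$

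Let $F_n(J)$ be the total, over cells $C$, of the $\sum_{j\in J}n_{Cj}$ largest values $e_i$ in $C$. In probability, $\frac1n\sum_{j\in J}Z^*_j\to b(J)$, and by (3), $\frac1nF_n(J)\to\sqrt{1-\gamma^2}F(J)$. So with probability tending to one,

$$\sum_{j\in J}Z_j^*\le F_n(J)\ \text{ for all }J,\ \text{ with equality for }J=[k].\tag{4}$$

If (4) fails, output $\Pi_0$.

*Reaching the targets.* Consider fractional assignments $P_{ij}\ge0$ with $\sum_jP_{ij}=1$ and $\sum_{i\in C}P_{ij}=n_{Cj}$. Their sum vectors $(\sum_iP_{ij}e_i)_j$ form a polytope, and we claim it contains $Z^*$.

Given $s\in\mathbb R^k$, relabel the groups so that $s_1\ge\dots\ge s_k$. In every cell, give the largest values to group 1, the next largest to group 2, and so on. The resulting sum vector $V$ has partial sums $F_n([j])$. Summation by parts and (4) give $\langle s,Z^*\rangle\le\langle s,V\rangle$. Hence no hyperplane separates $Z^*$ from the polytope.

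Take a vertex of the set of assignments with sum vector $Z^*$. This set is defined by $N+(L+1)k$ equations, so the vertex has at most that many nonzero entries. It therefore splits at most $(L+1)k$ records. Reassign those records whole, preserving the counts $n_{Cj}$. This gives a grouping $\Pi$ whose $e$-sums are $Z_j^*+O(\max_i|e_i|)$.

We carry out this construction on ranks within cells, using only the counts, $\zeta$ and each cell's sorted list of values $e_i$.

*The law of the grouping.* Condition on $\mathbf X$, the counts, $\zeta$ and the sorted lists. The ranks in the cells are then independent uniform permutations. So $\Pi$ is uniform among groupings with the counts $n_{Cj}$, as is $\Pi_0$. Thus $(\mathbf X,\Pi,\zeta)$ has exactly the law of $(\mathbf X,\Pi_0,\zeta)$.

*The law of the release.* The variables $G_j=n^{-1/2}\sum_{\Pi(i)=j}g_i$ are i.i.d. standard normal and independent of $(\mathbf X,\Pi,\zeta,e)$. Define

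$$R_j'=\sum_{\Pi(i)=j}f_i+\sqrt{n(1-\gamma^2)}\,\zeta_j+\gamma\sqrt n\,G_j.$$

Then $(\mathbf X,\Pi,R')$ has exactly the honest law under $\boldsymbol\beta_1$.

Given $(\mathbf X,\Pi,\zeta,e)$, the centred versions of $R$ and $R'$ are Gaussian with covariance $\gamma^2nI$ on the zero-sum subspace. On the event (4), the distance between their means is at most

$$\Big(\sum_j\Big(\sum_{\Pi(i)=j}(f_i-\psi_i)\Big)^2\Big)^{1/2}+O(\max_i|e_i|).$$

Because $(\mathbf X,\Pi)$ has its honest law, the expectation of this bound is at most $\eta\sqrt N+O(\sqrt{\log n})$. The total variation distance between the two Gaussians is at most the distance between their means divided by $\gamma\sqrt n$. Therefore $\mathrm{Adv}^\circ\le\eta\sqrt k/\gamma+o(1)$. Letting $\eta\to0$ slowly with $n$ completes the proof. ∎

## B. Proofs of Theorems 3.2 and 3.3

### B.1. Detection

Choose $v$ with $v^\top\Sigma_0v=1$ and $v^\top\Sigma_1v=\lambda$. The statistic $Q=n\sum_j(v^\top(\bar z_j-\bar z))^2$ is a function of $T^\circ$. For honest data under $\Sigma_1$ it has law $\lambda\chi^2_{k-1}$. Under $\Sigma_0$, every grouping satisfies

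$$Q\le\sum_i(v^\top(z_i-\bar z))^2\sim\chi^2_{N-1}.$$

If $\lambda>n$, comparing $Q$ with $k(n+\lambda)/2$ gives exponentially small errors, which proves (b).

If $\lambda=n$, consider the event $Q>N+\sqrt{2N}$. Its limiting probability is $1-\Phi(1/\sqrt n)$ for honest data, and at most $1-\Phi(1)$ under any rule. This proves (c).

Finally, $T$ determines $\bar z$, whose law is $\mathcal N(0,\Sigma_0/N)$ or $\mathcal N(0,\Sigma_1/N)$ whatever the grouping. This gives the lower bound in (a).

### B.2. Reductions

The rest of Theorem 3.3(a) follows from a special case.

**Proposition B.1.** *Let $\Sigma_0=I_p$, and let $\Sigma_1$ have identity $a$-block and spectrum in a compact interval inside $(0,n)$. There is a rule with $\Pi$ uniform and independent of $(a_i)_i$, and with $\mathrm{Adv}^\circ\le Ck^{-c}$. The constants depend only on $n$, $p$ and the interval.*

*Bounded dimension.* Replace $u$ by its residual on $a$ under $\Sigma_0$, and whiten both blocks. This transforms $T$ and $T^\circ$ bijectively and makes $\Sigma_0=I$.

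Project the range of $\Sigma_1-I$ onto the $a$-space and onto the $u$-space. The sum of the two projections has dimension at most $2\,\mathrm{rank}(\Sigma_1-I)$. Under both laws, the coordinates orthogonal to it are standard normal and independent of the rest. A rule that ignores those coordinates has the same advantage whether or not they are released.

*Bounded group size.* Let $n_0=\max(2,\lfloor\lambda\rfloor+1)$. If $n<4n_0(n_0+1)$, apply the proposition directly. Otherwise choose $s'\equiv n\pmod{n_0}$ in the interval of length $n_0$ starting at $n/(2n_0+2)$. Then $n=sn_0+s'(n_0+1)$ for an integer $s\ge n/(4n_0)$.

Split the records at random into two pools. Use the proposition to form $ks$ blocks of size $n_0$ from one pool and $ks'$ blocks of size $n_0+1$ from the other. Give each group $s$ and $s'$ blocks of the two kinds, in a fixed order.

The resulting grouping is uniform and independent of the $a_i$. Also, $T^\circ$ is a fixed function of the split and the two centred block releases. Both block counts are of order $N$, so $\mathrm{Adv}^\circ=O(N^{-c})$.

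*The grand mean.* Apply the rule to $z_i-\bar z+g/\sqrt N$, where $g\sim\mathcal N(0,\Sigma_0)$ is drawn afresh. These records are i.i.d. $\mathcal N(0,\Sigma_0)$ and independent of $\bar z$, so $\Pi$ is still independent of the original $a_i$.

The statistic $V=(\Pi,(a_i-\bar a)_i,(\bar u_j-\bar u)_j)$ is unaffected by the translation. It is therefore independent of $\bar z$, and its law is within $O(N^{-c})$ of the honest one. For honest data, $V$ is also independent of $\bar z$. Now $T^\circ$ is equivalent to $(V,\bar a)$, $T$ is equivalent to $(V,\bar z)$, and $\bar a$ has the same law under both hypotheses. Both upper bounds in (a) follow.

### B.3. The Rule for Proposition B.1

We may assume $k$ is large. Choose $\tau>0$ so that $S=(1+\tau^2)\Sigma_1-\tau^2I$ has spectrum in $(0,n)$. After rescaling the records, the true covariance is $I+\tau^2I$ and the claimed covariance is $S+\tau^2I$. Put

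$$K=\frac{S-I}{n-1},\qquad\kappa=\|K\|<1.$$

The $a$-block of $K$ is zero. Let $\Gamma$ be the $np\times np$ matrix with diagonal blocks $I$ and off-diagonal blocks $K$. Its eigenvalues are those of $S$ and of $I-K=(nI-S)/(n-1)$, so $\Gamma\succ0$.

Let $h=k^{-c_0}$, with $c_0>0$ chosen in Section B.4. Points of $h\mathbb Z^p$ are called *sites*, and the $a$-part of a site is its *label*.

Write $\varphi_A$ for the $\mathcal N(0,A)$ density on $\mathbb R^m$, and $\mathcal L_A$ for the law on $h\mathbb Z^m$ proportional to $\varphi_A$. Poisson summation gives

$$h^m\sum_{w\in h\mathbb Z^m}\varphi_A(w-x)=1+O(e^{-c/h^2})\quad\text{uniformly in }x.$$

Completing squares shows that the following hold up to factors $1+O(e^{-c/h^2})$:

- $\mathcal L_A$ has mass function $h^m\varphi_A$.
- Its coordinate marginals are the lattice laws of the corresponding submatrices.
- Its convolution with $\mathcal N(0,\tau^2I)$ has density $\varphi_{A+\tau^2I}$.

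Likewise, $E_{\mathcal L_A}e^{s|w|^2/2}$ is bounded for each fixed $s<1/\|A\|$. The error factors remain negligible over $N$ independent copies, and we omit them from probability estimates.

The rule has five steps.

1. **Round.** For each record, draw a site $w_i$ with probability proportional to $\varphi_I(w)\varphi_{\tau^2I}(z_i-w)$. This acts independently on each coordinate. Up to negligible error, $w_i\sim\mathcal L_I$ and $z_i=w_i+\tau g_i$ with $g_i$ standard normal and independent of $w_i$.

2. **Plan.** Draw a uniform bijection $\sigma_0$ from the records to the *slots* $[k]\times[n]$, and give each slot the label of its record. In each group, draw $u$-parts for the $n$ slots from $\mathcal L_\Gamma$ conditioned on their labels. Up to negligible error, the $k$ groups of *planned points* are i.i.d. $\mathcal L_\Gamma$. Let $U_j$ be the sum of the $u$-parts in group $j$ at this stage.

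3. **Match totals.** In the $l$-th $u$-coordinate, the totals of the planned points and of the $w_i$ differ by $\pm m_lh$, for an integer $m_l\ge0$. Independently for each $l$, choose $m_l$ groups uniformly without replacement. Move their first points by $h$ in that coordinate, in the direction that makes the totals agree.

4. **Repair.** Change the $u$-parts of the planned points, preserving every group sum, until the planned points and the $w_i$ agree as multisets. This step uses only the plan and the multiset $\{w_i\}$.

5. **Assign.** At each site, match records to slots uniformly at random. Call the resulting bijection $\sigma$, and output its grouping.

If Step 3 or Step 4 is impossible, set $\sigma=\sigma_0$.

Each total in Step 3 is a sum of $k$ independent centred terms of bounded variance. Hence

$$E(m_lh)^2=O(k).\tag{5}$$

### B.4. The Repair

**Lemma B.2.** *If $c_0$ is small enough, Steps 3 and 4 succeed with probability $1-O(k^{-c})$.*

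*Proof.* For a constant $\eta>0$ put

$$R=\sqrt{2(1-\eta)\log k},\qquad R_+=\sqrt{2(1+\eta)\log k},\qquad\ell=2\sqrt{R_+^2-R^2}.$$

Since $\kappa<1$, we can fix $\eta$ so small that $R-\ell>\sqrt{(1+\kappa)\log k}$.

Let $\nu(w)=ke^{-|w|^2/2}$. Call a site *inner* if $|w|\le R$, or equivalently if $\nu(w)\ge k^\eta$. Call it *outer* otherwise.

We write $\Lambda$ for a power of $1/h$ whose exponent depends only on $p$ and may increase from line to line. It absorbs constants and powers of $\log k$. We choose $c_0$ so that $\Lambda\le k^{\eta/10}$ throughout. The ball of radius $R_+$ contains at most $\Lambda$ sites, and within it $\nu$ changes by a bounded factor over distances $O(h)$.

Let $D(w)$ be the number of planned points at $w$ minus the number of records at $w$. With probability $1-O(k^{-c})$, Step 3 succeeds and the following hold after it.

- **(E1)** All planned points and all $w_i$ have norm at most $R_+$. No group has two planned points of norm at least $R-\ell$.
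- **(E2)** $|D(w)|\le\Lambda(1+\sqrt{\nu(w)})$ at every site.
- **(E3)** If $|w|\le R+h$ and $|w'-Kw|\le1$, then at least $\nu(w)/\Lambda$ groups have $(w,w')$ as their first two points.

We check these first before Step 3. The exponential moment bound and a union bound give (E1), even with a margin of 1 in each radius. For its second claim, the covariance matrix of two points in a group has norm $1+\kappa$. So both have norm at least $R-\ell-1$ with probability $O(e^{-s(R-\ell-1)^2})$ for any $s<1/(1+\kappa)$. By the choice of $\eta$, this is $O(k^{-1-c})$.

For (E2), each of the two counts is a sum of $n$ binomials with mean $kh^p\varphi_I(w)$. Apply Bernstein's inequality and a union bound over the ball.

For (E3), a group begins with $(w,w')$ with probability

$$h^{2p}\varphi_I(w)\varphi_{I-K^2}(w'-Kw)\ge ch^{2p}e^{-|w|^2/2},$$

and Chernoff's bound applies.

Now consider Step 3. By (5), all $m_l\le\sqrt k/h^2\le k$ with probability $1-O(h^2)$. Given the plan and $m_l$, the number of chosen groups with first point $w$ is hypergeometric. Its mean is at most $\Lambda(1+\nu(w))/\sqrt k\le\Lambda(1+\sqrt{\nu(w)})$.

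A hypergeometric moment generating function is bounded by the corresponding binomial one [Hoeffding 1963, Theorem 4]. So, with the required probability, at most $\Lambda(1+\sqrt{\nu(w)})$ points leave each site $w$. Each moves by at most $h\sqrt p$, so (E1)–(E3) persist.

The rest of the proof is deterministic. A *fibre* is the set of sites with a given label. By Steps 2 and 3,

$$\sum_{w\in\text{fibre}}D(w)=0\ \text{ for every fibre},\qquad\sum_wD(w)\,w=0.\tag{6}$$

Every operation below moves two points of one group by opposite vectors in the $u$-space. It therefore preserves labels, group sums and (6).

*Outer sites.* By (E1) and (E2), the sum of $|D|$ over outer sites is at most $\Lambda k^{\eta/2}$.

Consider a fibre whose label $a$ has $|a|\le R$, and an outer site $w$ in it with $|w|\le R_+$. Shrink the $u$-part of $w$ to length $\sqrt{R^2-|a|^2}$ and round its coordinates towards zero. This gives an inner site $w^*$ in the same fibre, with $|w-w^*|\le\ell/2+h\sqrt p\le\ell$. If $D(w)>0$, move $D(w)$ planned points from $w$ to $w^*$. If $D(w)<0$, move $|D(w)|$ planned points from $w^*$ to $w$. By (E3), each inner site holds enough points to meet all such requests.

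In a fibre with $|a|>R$, all occupied sites are within distance $\ell$ of one another. There, move surplus points directly to the sites with deficits, which is possible by (6).

Choose all these points at once, and choose them distinct. Each starts with norm at least $R-\ell$, so by (E1) they lie in different groups. In each such group, move one other point by the opposite vector. That point starts with norm below $R-\ell$, so it starts and ends at inner sites.

Now $D$ vanishes at outer sites, and $|D(w)|\le\Lambda\sqrt{\nu(w)}$ at inner sites. Only $\Lambda k^{\eta/2}$ groups have changed, so (E3) still holds.

*Inner sites.* For a $u$-coordinate $l$ with unit vector $\mathbf e_l$, let $\nabla_l(v)=\mathbf 1_{v+h\mathbf e_l}-\mathbf 1_v$. Join each inner site to the centre $(a,0)$ of its fibre by a lattice path along which the norm decreases. Telescoping along these paths and using the first identity in (6) gives

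$$D=\sum_{v\text{ inner}}\ \sum_lf_l(v)\nabla_l(v),\qquad|f_l(v)|\le\sum_{|w|\ge|v|}|D(w)|\le\Lambda\sqrt{\nu(v)},$$

with integers $f_l(v)$. The second identity in (6) gives $\sum_vf_l(v)=0$ for each $l$.

For $v\ne0$, define its parent $\pi(v)$ by rounding each coordinate of $Kv$ towards zero. Since $|\pi(v)|\le\kappa|v|$, the inner sites form a tree rooted at $0$. Let $\bar f_l(v)$ be the sum of $f_l$ over $v$ and its descendants. Descendants have larger norm, so $|\bar f_l(v)|\le\Lambda\sqrt{\nu(v)}$. Because each $f_l$ sums to zero,

$$D=\sum_{v\ne0}\sum_l\bar f_l(v)\big[\nabla_l(v)-\nabla_l(\pi(v))\big].\tag{7}$$

Take a group whose first two points are $(v+h\mathbf e_l,\ \pi(v))$, and change them to $(v,\ \pi(v)+h\mathbf e_l)$. This subtracts one copy of the bracket in (7) from $D$, and the reverse change adds one copy. Both starting pairs are covered by (E3).

A given pair $(w,w')$ is requested by at most $2p$ terms of (7), each with $|v-w|\le h$. The total demand for it is therefore at most $\Lambda\sqrt{\nu(w)}$. The supply $\nu(w)/\Lambda$ is larger, because $\nu(w)\ge k^\eta/2$ and $\Lambda\le k^{\eta/10}$. So all the changes can be made in distinct groups, and afterwards $D=0$. ∎

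### B.5. The Law of the Release

Let $\mathcal F$ consist of the plan from Step 2, the multiset $\{w_i\}$ and the subsets chosen in Step 3. Condition on $\mathcal F$, on the $a_i$ and on the labels of the records.

The bijection $\sigma_0$ is then uniform among label-preserving bijections. The $u$-parts of the $w_i$ are uniformly arranged within each label class. This is because they are i.i.d., are independent of the $a_i$ and the labels, and enter $\mathcal F$ only through the multiset. So $\sigma$ is also uniform among label-preserving bijections, and

$$((a_i)_i,\sigma,\mathcal F)\overset{d}{=}((a_i)_i,\sigma_0,\mathcal F).\tag{8}$$

This identity involves no approximation. In particular, $\Pi$ is exactly uniform and independent of the $a_i$.

When the repair succeeds, the sum of the $u_i$ in group $j$ is

$$U_j+(\text{shift from Step 3})+\tau\sqrt n\,G_j.$$

Here the $G_j$ are the normalised group sums of the $u$-parts of the $g_i$. They are independent standard normal vectors, independent of the triple in (8). By Lemma B.2 we may use this formula always, at a cost of $O(k^{-c})$. By (8) we may also replace $\sigma$ by $\sigma_0$.

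*Removing the shifts.* Fix a coordinate $l$, write $m=m_l$, and condition on everything except the subsets and the $G_j$. The shift is $\pm h\mathbf 1_A$ for a uniform $m$-subset $A$ of $[k]$. Let $A'$ be an independent copy of $A$, and put $\vartheta=h^2/(n\tau^2)\le1$. The $\chi^2$ divergence between the centred vectors with and without the shift satisfies

$$1+\chi^2=E\exp\Big(\vartheta\Big(|A\cap A'|-\frac{m^2}{k}\Big)\Big)\le\exp\Big(\frac{m^2}{k}(e^\vartheta-1-\vartheta)\Big)\le e^{m^2\vartheta^2/k}.$$

The first inequality is again Hoeffding's comparison. The total variation distance is therefore at most $m\vartheta/\sqrt k$, which has expectation $O(h)$ by (5). Summing over $l$, the removal of all shifts costs $O(h)$.

*What remains.* We are left with the centred release obtained by adding independent $\mathcal N(0,\tau^2I)$ noise to the points planned in Step 2 and grouping by $\sigma_0$. In slot order, this array is independent of $\sigma_0$. Up to negligible error, its groups are i.i.d. $\mathcal N(0,\Gamma+\tau^2I)$.

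Within a group the $a$-parts are independent, since the $a$-block of $K$ is zero. The covariance of any member with the group sum is

$$(1+\tau^2)I+(n-1)K=S+\tau^2I.$$

The $a$-parts and the sum thus have the same joint Gaussian law as they do for $n$ independent $\mathcal N(0,S+\tau^2I)$ records. This is the honest law, so $\mathrm{Adv}^\circ=O(h)+O(k^{-c})$. This proves Proposition B.1, and with it Theorem 3.3. ∎

### B.6. Proof of Theorem 3.2

Take $a=\Omega^{-1/2}\mathbf x$ and $u=(y-\mathbf x^\top\boldsymbol\beta_0)/\rho$, so that $\Sigma_0=I$. After a rotation of $a$, the matrix $\Sigma_1$ is the identity except for the block

$$\begin{pmatrix}1&t\\t&1+t^2\end{pmatrix}.$$

This block has determinant 1 and trace $2+t^2$. Its eigenvalues are therefore $\lambda$ and $1/\lambda$, where $\sqrt\lambda-1/\sqrt\lambda=t$. So $\lambda-n$ has the sign of $t-t_n$, and the constants in Theorem 3.3 depend only on $t$.

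Finally, with $Z$ and $Z'$ independent standard normals, the distance between the laws of one record is

$$E\big[2\Phi(t|Z|/2)-1\big]=P\big(|Z'|\le t|Z|/2\big)=\tfrac2\pi\arctan\tfrac t2 .\qquad∎$$
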